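# Three Thresholds for Exact Recovery in the Deterministic Clusters Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the deterministic clusters model, an adversary draws two graphs on $n/2$ vertices each, nature joins them by independent edges of probability $q$, and the adversary may then add edges inside the clusters. Bhaskara, Jha, Kapralov, Manoj, Mazzali and Wrzos-Kaminska proved that unnormalized spectral bisection recovers the clusters exactly when the minimum internal degree $d$ and the spectral gap $\gamma$ are both at least a large multiple of $nq+\sqrt n$. They asked how far these requirements can be lowered.

We give matching upper and lower bounds over a polynomial range of degrees. Let $\mathsf{snr}=d\min\{\gamma,\gamma^2\}/(nq)$. Exact recovery becomes possible at $\mathsf{snr}=(1+o(1))\log(n/d)$, and a semidefinite program attains this threshold. The threshold for spectral bisection is $\mathsf{snr}\asymp\sqrt{n/d}$ if the adversary never sees the random edges, and $\mathsf{snr}\asymp n/d$ if it does. In particular, spectral bisection is polynomially suboptimal even on two fixed clusters joined by i.i.d. edges. It can fail there although the gap exceeds the operator norm of the noise by a power of $n$. The cause is a second-order bias of the eigenvector, which we compute.

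## 1 Introduction

Unnormalized spectral bisection splits a graph according to the signs of the second eigenvector of its Laplacian. In the symmetric stochastic block model with logarithmic degrees, it recovers the communities down to the information-theoretic threshold [ABH16, DLS21]. That model makes every edge random, so it says little about clusters with structure of their own.

Bhaskara et al. [BJK+24] therefore studied the *deterministic clusters model* (DCM), in which only the edges between the clusters are random. Their Theorem 2 guarantees exact recovery when

$$d\ge C(nq+\sqrt n)\qquad\text{and}\qquad \gamma\ge \sqrt n+C(nq+\log n).\tag{1.1}$$

They give no lower bound for this algorithm, and they pose the weakening of (1.1) as an open problem.

Two obstacles are easy to anticipate. The gap may be too small for the graph to determine the clusters, and an adversary who sees the noise may exploit it. One might expect these to be the only obstacles, since entrywise eigenvector analysis under independent noise often loses only logarithmic factors. We show that there is a third, and we locate all three.

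**Question 1.** *Given the internal degree, what spectral gap does exact recovery require in the DCM, and how much more does spectral bisection require?*

**Main contributions.**

- For an adversary who commits to the clusters in advance, we determine the gap that spectral bisection needs, up to a constant factor. The hard instance creates a small bias on a large set of vertices and amplifies it onto a small set.
- For the full model, we again determine the gap up to a constant factor. It is polynomially below (1.1) once $d\ge n^{1/2+\varepsilon}$, and polynomially above the previous threshold.
- We find the threshold for arbitrary algorithms, including its constant. It is polynomially below both spectral thresholds.

**Outline.** Section 2 states the model and the results. Section 3 sketches the arguments, and Section 4 discusses earlier work. Appendix A contains the proofs.

## 2 Models and main results

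**Matrices related to graphs.** The Laplacian of a possibly weighted graph $G$ is $L_G=D_G-A_G$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. *Spectral bisection* computes an eigenvector $u_2$ for $\lambda_2$ and separates its negative entries from the rest. A *sweep cut* separates an initial segment of the vertices, sorted by $u_2$, from the rest.

The vertex set is $V=P_1\cup P_2$ with $|P_1|=|P_2|=m=n/2$. A pair of vertices is *internal* if it lies in one $P_i$, and *crossing* otherwise. We write $\mu=mq$ for the expected crossing degree, and $r=n/d$.

**Definition 2.1 (Gap).** For a graph $H$ with only internal edges, let
$$\operatorname{gap}(H)=\min_i\lambda_2(L_{H[P_i]})-\mu .$$

**Model 1 (Deterministic clusters [BJK+24]).** For $\gamma>0$, a member of $\mathsf{DCM}(n,d,\gamma,q)$ generates a simple graph $G$ in three steps.

1. The adversary fixes a graph $H$ of internal edges with minimum degree at least $d$ and $\operatorname{gap}(H)\ge\gamma$.
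2. Each crossing pair becomes an edge independently with probability $q$.
3. The adversary sees the result and adds any set $F$ of further internal edges.

The member is *oblivious* if $F$ is always empty.

The expected Laplacian $\widehat L$ after step 2 has eigenvalues $0$, $2\mu$, and $\lambda_j(L_{H[P_i]})+\mu$ for $j\ge2$. A positive $\operatorname{gap}(H)$ therefore equals $\lambda_3(\widehat L)-\lambda_2(\widehat L)$, the quantity used in [BJK+24].

**Definition 2.2.** An algorithm is *strongly consistent* if it returns $\{P_1,P_2\}$ with probability at least $1-1/n$. Spectral bisection *fails badly* on $G$ if $\lambda_2$ is simple, the output misclassifies $\Omega(d)$ vertices, and no sweep cut equals $\{P_1,P_2\}$.

Throughout, $\varepsilon\in(0,1/3)$ is fixed, $n$ is sufficiently large, and

$$nq\ge2\log n,\qquad d\ge30\,nq,\qquad n^{1/3+\varepsilon}\le d\le n^{1-\varepsilon}.\tag{2.1}$$

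The constant in $\Omega(d)$ may depend on $\varepsilon$. All three results are stated in terms of

$$\mathsf{snr}=\frac{d\min\{\gamma,\gamma^2\}}{nq}.$$

### 2.1 Oblivious adversaries

**Theorem 1.** *There is $c=c(\varepsilon)>0$ such that the following hold.*

*(a) If $\mathsf{snr}\ge15\sqrt{n/d}$, spectral bisection is strongly consistent on every oblivious member of $\mathsf{DCM}(n,d,\gamma,q)$.*

*(b) If $\mathsf{snr}\le c\sqrt{n/d}$, there is an oblivious member on which it fails badly with probability at least $1-1/n$.*

For example, take $nq=n^{0.4}$ and $d=\lceil30nq\rceil$. The noise satisfies $\|L_G-\mathbb EL_G\|=O(n^{0.2}\sqrt{\log n})$, yet the algorithm fails at a gap of order $n^{0.3}$. In the nonhomogeneous block model with bounded heterogeneity, a gap that dominates the corresponding noise bound is sufficient [BJK+24, Theorem 1]. That principle does not extend to fixed clusters.

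### 2.2 Adaptive adversaries

**Theorem 2.** *There are a universal constant $C$ and $c=c(\varepsilon)>0$ such that the following hold.*

*(a) If $\mathsf{snr}\ge Cn/d$, spectral bisection is strongly consistent on every member of $\mathsf{DCM}(n,d,\gamma,q)$.*

*(b) If $d\ge n^{1/2+\varepsilon}$ and $\mathsf{snr}\le cn/d$, there is a member on which it fails badly with probability $1-o(1)$.*

Condition (1.1) implies $\mathsf{snr}\ge Cd\ge Cn/d$, so part (a) contains the earlier theorem in the range (2.1). Part (b) shows where that theorem is nearly tight. At $q=n^{-1/2}$, the value in the examples of [BJK+24], and for small $\varepsilon$, it gives a failing instance with degree $n^{1/2+\varepsilon}$ and gap $\Omega(n^{1/2-2\varepsilon})$.

### 2.3 Arbitrary algorithms

Let $\chi\in\{\pm1\}^V$ equal $1$ on $P_1$ and $-1$ on $P_2$. Consider the standard relaxation of minimum bisection,

$$\min\ \langle L_G,X\rangle\quad\text{subject to}\quad X\succeq0,\quad X_{vv}=1\ \ (v\in V),\quad X\mathbf 1=0.\tag{SDP}$$

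**Theorem 3.** *Suppose also that $d\ge nq\log^2n$, and fix $\zeta\in(0,1)$.*

*(a) If $\mathsf{snr}\ge(1+\zeta)\log(n/d)$, then $\chi\chi^\top$ is the unique optimum of (SDP) with probability $1-o(1)$. This holds on every member of $\mathsf{DCM}(n,d,\gamma,q)$, even if step 3 may also delete crossing edges.*

*(b) If $\mathsf{snr}\le(1-\zeta)\log(n/d)$, then for every algorithm there are a bisection and an oblivious member on which it recovers the bisection with probability $o(1)$.*

The table compares the results. Its last column takes $q=n^{-1/2}$ and $d=n^{2/3}$, where (1.1) asks for a gap of order $n^{1/2}$.

| Algorithm | Adversary | Critical $\mathsf{snr}$ | Critical gap in the example |
|---|---|---|---|
| Best possible | Either | $(1+o(1))\log(n/d)$ | $\Theta(n^{-1/12}\sqrt{\log n})$ |
| Spectral bisection | Oblivious | $\Theta(\sqrt{n/d})$ | $\Theta(1)$ |
| Spectral bisection | Adaptive | $\Theta(n/d)$ | $\Theta(n^{1/6})$ |

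### 2.4 Open problems

We do not determine the constants in Theorems 1 and 2, or the thresholds outside the stated ranges. Our amplifier needs $\gamma$ to be polynomially smaller than $nq$, which is why the two spectral lower bounds start at degrees $n^{1/3}$ and $n^{1/2}$. It would also be interesting to know whether the bias can be estimated from the graph and subtracted, giving a spectral method that approaches Theorem 3.

## 3 Analysis sketch

Let $W$ be the space of vectors that sum to zero on each cluster, and let $R$ be the inverse of $L_H-\mu I$ on $W$. After changing signs on $P_2$ and rescaling, $u_2$ becomes $\mathbf 1+y$ with $y\in W$. We must decide whether some entry of $y$ reaches $-1$.

**The role of the degree.** The gap gives $\|R\|\le1/\gamma$. The degree gives the stronger bound $R_{vv}\lesssim(1+1/\gamma)/d$ on the diagonal. Together they yield $\|y\|\lesssim\sqrt{n/\mathsf{snr}}$. Each entry of $y$ is close to an average of at least $d$ entries, so Cauchy–Schwarz proves Theorem 2(a).

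**The bias.** Against an oblivious adversary, the part of such an average that is linear in the noise is negligible. The quadratic part has a nonzero mean. We show that, on averages over at least $d$ vertices,

$$y\approx2\mu(1-q)\,R\rho,\qquad\text{where }\rho_v=R_{vv}.$$

The right side has averages of size $O(\sqrt r/\mathsf{snr})$, which gives Theorem 1(a). It vanishes if each cluster is vertex-transitive. To make it large, we build one quarter of $P_1$ from small dense blocks, where $\rho$ is large, and another quarter as a single dense block, where $\rho$ is small.

**The amplifier.** On $W$, the matrix $L_H-\mu I$ is the Laplacian of the signed weights $A_H[v,w]-q$. A shortage of edges therefore acts as a negative weight. We take a chain of sets of geometrically increasing sizes. Each set gets extra edges to the next one and a matching shortage to the rest of the cluster. This preserves the gap, and it multiplies a displacement of the largest set by $\Theta(\sqrt r)$ on the way down to the smallest.

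**Adaptive edges and the information bound.** For Theorem 2(b), the adversary prepares candidate edges. After seeing the noise, it inserts those whose first-order effect on the smallest set is harmful. For Theorem 3(b), we condition each of many small cliques to have slightly more edges to its own side than chance would give it. A clique that happens to reach the same count on the other side is then equally likely to belong to either.

## 4 Related work

**Semirandom bisection.** Feige and Kilian [FK01] studied bisection under monotone adversaries. Makarychev, Makarychev and Vijayaraghavan [MMV12] allowed arbitrary clusters with random crossing edges and obtained approximation and approximate recovery guarantees. The dual certificate in Theorem 3(a) is the standard one [Bop87, FK01, HWX16]. Our contribution there is its sharp analysis in terms of $d$ and $\gamma$, together with the converse.

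**Guarantees for the Laplacian.** Besides (1.1), the closest result is the deterministic entrywise bound of Boedihardjo, Deng and Strohmer [BDS21]. In our setting it gives exact recovery when $\gamma\gtrsim nq\log n$. Both earlier results need a gap above $nq$, whereas the thresholds established here lie polynomially below $nq$. Passing from entries to neighbourhood averages follows [DLS21, BJK+24], and bounding those averages by Cauchy–Schwarz follows [BJK+24].

**Eigenvector expansions.** First-order entrywise approximations and Neumann expansions appear in [AFWZ20, EBW18]. Liu, Wang and Wang [LWW26] identify a second-order bias for low-rank signals under noise with unequal row variances. Our noise has equal row variances, and the bias comes from the diagonal of the inverse of a high-rank signal. Finally, Lemma A.7 is the sampling argument of Spielman and Srivastava [SS11], with $R$ in place of the Laplacian pseudoinverse.

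## A Deferred proofs

**Notation in the proofs.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|g\|_N^2=g^\top Ng$. Implied constants are universal in Sections A.1–A.4. Later they may depend on $\varepsilon$ and $\zeta$, but not on the constants $c$ and $\theta$ until those are chosen.

Let $\Pi$ be the orthogonal projection onto $W$, and let $M=(L_H-\mu I)\Pi$. Let $R$ be the pseudoinverse of $M$, and let $\rho_v=R_{vv}$. The matrix $R$ is block diagonal with respect to $P_1,P_2$, and $0\preceq R\preceq\Pi/\gamma$.

For a crossing pair $e=vw$, put $b_e=\mathbf e_v+\mathbf e_w$ and $\eta_e=\mathbf 1\{e\in G\}-q$. Define

$$Q=q\sum_eb_eb_e^\top,\qquad E=\sum_e\eta_eb_eb_e^\top .$$

Then $Q\chi=0$, $Q\mathbf 1=2\mu\mathbf 1$, and $Q=\mu I$ on $W$. Also $E\mathbf 1=2\xi$, where $\xi_v$ is the crossing degree of $v$ minus $\mu$. Changing signs on $P_2$ gives

$$T:=\operatorname{diag}(\chi)\,L_G\operatorname{diag}(\chi)=L_H+L_F+Q+E .$$

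Finally, set

$$\kappa=\frac{d\,(1+\gamma^{-1/2})^2}{(d-\mu)^2},\qquad\delta=\frac{\mu\kappa}{\gamma},\qquad\Lambda=\sqrt{\mu\log n}.$$

Since $d\ge60\mu$ and $\mu\ge\log n$, we have

$$\frac1{2\,\mathsf{snr}}\le\delta\le\frac3{\mathsf{snr}},\qquad\kappa\asymp\frac{1+1/\gamma}{d},\qquad\kappa\gamma\ge\frac1d,\qquad\log n\le\Lambda\le\gamma\sqrt{\delta d\log n}.\tag{A.1}$$

If $\delta\le1$, it follows that $\gamma\ge d^{-1/2}$ and $\kappa\lesssim d^{-1/2}$.

### A.1 Concentration inequalities

In both lemmas, $Z=\sum_iZ_i$ is a sum of independent, centered, symmetric matrices of dimension at most $2n$, with $\|Z_i\|\le B$.

**Lemma A.1** ([Tro15, Theorem 7.7.1]). *If $\mathbb EZ^2\preceq\Sigma$ and $t\ge\|\Sigma\|^{1/2}+B/3$, then*
$$\Pr[\lambda_{\max}(Z)\ge t]\le\frac{4\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\left(-\frac{t^2/2}{\|\Sigma\|+Bt/3}\right).$$

In particular, if $\|\mathbb EZ^2\|\le\sigma^2$, then with probability at least $1-n^{-10}$,

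$$\|Z\|\lesssim\sigma\sqrt{\log n}+B\log n.\tag{A.2}$$

By dilation, (A.2) holds for sums of vectors with $\sum_i\mathbb E\|Z_i\|^2\le\sigma^2$. By Freedman's inequality [Fre75], it also holds for scalar martingales with increments bounded by $B$ whose conditional variances always sum to at most $\sigma^2$.

**Lemma A.2** (consequence of [BvH24, Section 2.3.2]). *Let $\sigma^2=\|\mathbb EZ^2\|$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $Z$. With probability $1-O(1/n)$,*
$$\|Z\|\le2\sigma+C\big(\sqrt{v\sigma}+v+B^{1/3}\sigma^{2/3}+B\big)\log n .$$

### A.2 The diagonal of $R$ and concentration of the noise

**Lemma A.3.** *Let $H$ have edge weights in $[0,1]$, weighted degrees at least $d$, and gap at least $\gamma$. Then $\rho_v\le\kappa$ for every $v$.*

*Proof.* Let $d_v$ be the degree of $v$ and $a_v$ its adjacency row, so $\|a_v\|^2\le d_v$. Take entry $v$ of the identity $(L_H-\mu I)R\mathbf e_v=\Pi\mathbf e_v$. Since $\|R\mathbf e_v\|^2\le\rho_v/\gamma$, we get

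$$(d_v-\mu)\rho_v\le1+\langle a_v,R\mathbf e_v\rangle\le1+\sqrt{d_v\rho_v/\gamma}.$$

Solving for $\sqrt{\rho_v}$ gives

$$\sqrt{\rho_v}\le\frac{\sqrt{d_v/\gamma}}{d_v-\mu}+\frac1{\sqrt{d_v-\mu}}\le\frac{\sqrt{d_v}}{d_v-\mu}\,(1+\gamma^{-1/2}).$$

The right side decreases in $d_v$. ∎

From here through Section A.6 we assume $\delta\le n^{-\varepsilon/3}$. This holds whenever $\mathsf{snr}$ is at least a constant times $\sqrt r$. Put $\nu=n^{-\varepsilon/7}$. Each of $\sqrt\delta$, $\sqrt\kappa$ and $r^{-1/2}$ is then smaller than $\nu$ by a power of $n$.

**Lemma A.4.** *Fix $g\in\mathbb R^V$. With probability $1-O(n^{-3})$:*

1. *all crossing degrees are at most $6\mu$, and $\|R^{1/2}ER^{1/2}\|\le\nu$;*
2. *$|g^\top E\mathbf 1|\lesssim\Lambda\|g\|$ and $\|R^{1/2}Eg\|\lesssim\Lambda\sqrt\kappa\,\|g\|$;*
3. *$g^\top ERE\mathbf 1$ is within $\nu\mu\kappa\sqrt n\,\|g\|$ of its mean.*

*That mean is $2\mu(1-q)\langle g,\rho\rangle$ if $g\in W$, and it is at most $4\mu\kappa n$ if $g=\mathbf 1$.*

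*Proof.* By the Chernoff bound, a given crossing degree exceeds $6\mu$ with probability at most $2^{-6\mu}\le n^{-4}$. For $e=vw$ we have $b_e^\top Rb_e=\rho_v+\rho_w\le2\kappa$. So the summands of $R^{1/2}ER^{1/2}$ have norm at most $2\kappa$, and their total variance is at most $2\kappa R^{1/2}QR^{1/2}\preceq2\delta I$. Now (A.2) proves item 1.

Next, $q\sum_e\langle g,b_e\rangle^2\le2\mu\|g\|^2$ and $|\langle g,b_e\rangle|\le\sqrt2\|g\|$. Hence (A.2) gives

$$\Big\|\sum_e\eta_e\langle g,b_e\rangle c_e\Big\|\lesssim\Lambda\|g\|K\tag{A.3}$$

whenever the $c_e$ are fixed vectors, or predictable scalars, of norm at most $K$. The choices $c_e=2$ and $c_e=R^{1/2}b_e$ prove item 2.

For item 3, order the crossing pairs and write

$$g^\top ERE\mathbf 1=2\sum_{e,e'}\eta_e\eta_{e'}\langle g,b_e\rangle\,b_e^\top Rb_{e'} .$$

Since $\eta_e^2-\mathbb E\eta_e^2=(1-2q)\eta_e$, inequality (A.3) shows that the terms with $e'=e$ deviate from their mean by $O(\Lambda\kappa\|g\|)$ in total.

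For the terms with $e'<e$, put $c_e=\sum_{e'<e}\eta_{e'}\langle Rb_e,b_{e'}\rangle$. We have $\|Rb_e\|^2\le2\kappa/\gamma$. By (A.3), with probability at least $1-n^{-8}$, every $|c_e|$ is at most $K=C\Lambda\sqrt{\kappa/\gamma}$. Apply (A.3) to the predictable scalars $c_e\mathbf 1\{|c_e|\le K\}$. These terms then sum to

$$O\big(\Lambda^2\sqrt{\kappa/\gamma}\,\|g\|\big)=O\big(\mu\kappa\sqrt d\,\log n\,\|g\|\big).$$

Reversing the order handles $e'>e$. Item 3 follows because $\sqrt d\log n=o(\nu\sqrt n)$.

The mean is $2q(1-q)\sum_{v\in P_1,w\in P_2}(g_v+g_w)(\rho_v+\rho_w)$, which gives both final claims. ∎

### A.3 Eigenvector perturbations

**Lemma A.5.** *On the event of Lemma A.4 with $g=\mathbf 1$, the following hold for every $F$. The eigenvalue $\lambda_2(T)=2\mu-\tau$ is simple and has an eigenvector $x=\mathbf 1+y$ with $y\in W$. Moreover,*

$$y=-R^{1/2}(I+Y)^{-1}R^{1/2}E\mathbf 1,\qquad Y=R^{1/2}(L_F+E+\tau I)R^{1/2},\tag{A.4}$$

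$$\|y\|_M\le2\|R^{1/2}E\mathbf 1\|\lesssim\sqrt{\delta\gamma n},\qquad\|y\|\lesssim\sqrt{\delta n},\qquad\frac{|\tau|}\gamma\lesssim\delta+\sqrt{\frac{\delta\log n}{r}}=o(\nu).\tag{A.5}$$

*If $\bar y_v$ is the average of $y$ over the internal neighbours of $v$, then*

$$\|y\|_\infty\le\tfrac43\max_v|\bar y_v|+\tfrac13.\tag{A.6}$$

*Proof.* Since $T\succeq0$ and $T\chi=0$, the number $\lambda_2$ is the least eigenvalue of $T$ on $\chi^\perp=\operatorname{span}(\mathbf 1)\oplus W$. As a quadratic form on $W$,

$$T-2\mu I=M+L_F+E\succeq(1-\nu)\gamma I .$$

The Rayleigh quotient of $T-2\mu I$ at $\mathbf 1$ is $\mathbf 1^\top E\mathbf 1/n=O(\Lambda/\sqrt n)$, which is at most $\nu\gamma$. By the min-max principle, the least eigenvalue on $\chi^\perp$ is simple, its eigenvector is not in $W$, and $\tau\ge-\nu\gamma$.

Scale the eigenvector to have the form $x=\mathbf 1+y$. Its equation reads

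$$(M+L_F+\tau I)y+\tau\mathbf 1+Ex=0.\tag{A.7}$$

We have $I+Y\succeq(1-2\nu)I$. Multiplying (A.7) by $R^{1/2}$ therefore gives (A.4) and $\|y\|_M\le2\|R^{1/2}E\mathbf 1\|$. Lemma A.4 gives $\|R^{1/2}E\mathbf 1\|^2\le5\mu\kappa n=5\delta\gamma n$. Pairing (A.7) with $\mathbf 1$ gives

$$n|\tau|\le|\mathbf 1^\top E\mathbf 1|+\|R^{1/2}E\mathbf 1\|\,\|y\|_M\lesssim\Lambda\sqrt n+\mu\kappa n .$$

This proves (A.5). It also shows that $\tau=o(\mu)$. Hence $0<\lambda_2\le3\mu$, and $\lambda_2$ is simple on the whole space.

Finally, let $d_v\ge d$ be the internal degree of $v$ in $G$. Row $v$ of $Tx=\lambda_2x$ is

$$d_v(y_v-\bar y_v)+\sum_{w:\ vw\text{ a crossing edge}}(x_v+x_w)=\lambda_2x_v .$$

Thus $|y_v-\bar y_v|\le15\mu\|x\|_\infty/d\le(1+\|y\|_\infty)/4$, which gives (A.6). ∎

**Lemma A.6 (Bias formula).** *Suppose $F$ is empty, and fix $h$ with $\|h\|\le d^{-1/2}$. With probability $1-O(n^{-3})$,*

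$$\langle h,y\rangle=2\mu(1-q)\langle Rh,\rho\rangle+o(1+\delta\sqrt r).$$

*The error is uniform in $h$, and the main term has absolute value at most $2\delta\sqrt r$.*

*Proof.* Let $g=Rh\in W$. Then $\|g\|\le1/(\gamma\sqrt d)$, so $\mu\kappa\sqrt n\|g\|\le\delta\sqrt r$. Since $\|\rho\|\le\kappa\sqrt n$, this bounds the main term.

By (A.7), $y=-RE\mathbf 1-R(E+\tau I)y$. Using this identity twice,

$$\langle h,y\rangle=g^\top ERE\mathbf 1-g^\top E\mathbf 1-\tau\langle g,y\rangle+g^\top ER(E+\tau I)y .$$

By Lemma A.4, the first term is within $\nu\delta\sqrt r$ of the main term. By Lemma A.4 and (A.5), the others satisfy

$$|g^\top E\mathbf 1|\lesssim\sqrt{\delta\log n},\qquad|\tau\langle g,y\rangle|\lesssim\delta^{3/2}\sqrt r+\delta\sqrt{\log n},$$

$$|g^\top ER(E+\tau I)y|\le\|R^{1/2}Eg\|\cdot2\nu\cdot\|y\|_M\lesssim\nu\sqrt{\log n}\cdot\delta\sqrt r .$$

Each of these is $o(1+\delta\sqrt r)$. ∎

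### A.4 Strong consistency (Proofs of Theorems 1(a) and 2(a))

Spectral bisection succeeds if $\|y\|_\infty<1$. By (A.6), it suffices to show that $\max_v|\bar y_v|<1/2$. Write $\bar y_v=\langle h_v,y\rangle$, where $\|h_v\|\le d^{-1/2}$.

In Theorem 1(a), the vectors $h_v$ are fixed and $\delta\sqrt r\le1/5$. Lemma A.6 and a union bound give $\max_v|\bar y_v|\le2/5+o(1)$ with probability $1-O(n^{-2})$.

In Theorem 2(a), inequality (A.5) gives $|\bar y_v|\le\|y\|/\sqrt d\lesssim\sqrt{\delta r}\le\sqrt{3/C}$ for all $v$ and all $F$. This is below $1/2$ when $C$ is large. ∎

### A.5 The amplifier

In this section and the next, $H[P_2]$ is complete. The constructions live on $P_1$, and in them $W,\Pi,M,R$ denote the corresponding blocks. We first show that a weighted construction is enough.

**Lemma A.7 (Rounding).** *Let $p$ be a weighted graph on $P_1$ with weights in $[0,1]$, degrees at least $3d/2$, and gap at least $\gamma$. Let $M_p=(L_p-\mu I)\Pi$. Sample the edges of $H[P_1]$ independently with probabilities $p_{vw}$. With probability $1-o(1)$, its degrees are at least $d$ and*
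$$(1-\nu)M_p\preceq M\preceq(1+\nu)M_p .$$

*Proof.* The degree claim follows from the Chernoff bound. Let $R_p$ be the pseudoinverse of $M_p$. By Lemma A.3, $\|R_p^{1/2}(\mathbf e_v-\mathbf e_w)\|^2\le4\kappa$. So the summands of $R_p^{1/2}(M-M_p)R_p^{1/2}$ have norm at most $4\kappa$. Their total variance is at most $4\kappa R_p^{1/2}L_pR_p^{1/2}\preceq4(\kappa+\delta)I$. Apply (A.2). ∎

A *half-clique* is a complete graph with all weights $1/2$. A *source* consists of:

- a weighted graph on a set $A\subset P_1$ with $m/4\le|A|\le m/2$, weights at most $1/2$, and degrees at least $3d/2$;
- a unit eigenvector $\psi\perp\mathbf 1$ of its Laplacian, with eigenvalue $\omega\le\mu$ and $\|\psi\|_\infty\le3/\sqrt m$.

Fix a source. Let $s=4d$ and $\beta=\lceil n^{\varepsilon/8}\rceil$, and let $\ell$ be the largest integer with $s\beta^\ell\le m$. Then $1\le\ell\le8/\varepsilon$. Choose disjoint sets $S_0,\dots,S_{\ell-1}\subset P_1\setminus A$ with $|S_i|=s\beta^i$. Note that $\beta\le m/|S_{\ell-1}|\le\beta^2$.

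Let $L_0$ be the Laplacian of the source together with a half-clique on each $S_i$ and one half-clique on the remaining vertices. Put $N_0=L_0+4\gamma I$. The orthonormal vectors

$$\phi_i=\mathbf 1_{S_i}/\sqrt{|S_i|}\quad(i<\ell),\qquad\phi_\ell=\psi$$

are eigenvectors of $N_0$. Their eigenvalues are $\omega_i=4\gamma$ for $i<\ell$ and $\omega_\ell=4\gamma+\omega$. Define

$$U=\sum_{i<\ell}\big(\phi_i\phi_{i+1}^\top+\phi_{i+1}\phi_i^\top\big),\qquad N=N_0^{1/2}\big(I-\tfrac14U\big)N_0^{1/2},$$

$$p_{vw}=q-(\Pi N\Pi)_{vw}\qquad(v\ne w).$$

In the basis $(\phi_i)$, the matrix $U$ is the adjacency matrix of a path. Hence $\|U\|\le2$ and $\frac12N_0\preceq N\preceq\frac32N_0$. The Neumann series for $(I-U/4)^{-1}$ shows that $f:=N^{-1}\phi_0$ satisfies

$$f=\sum_{i\le\ell}f_i\phi_i,\qquad0\le f_i\le\frac1\gamma,\qquad f_\ell\ge\frac{4^{-\ell}}{\sqrt{4\gamma\omega_\ell}},\qquad\|f\|_{N_0}\le\gamma^{-1/2}.\tag{A.8}$$

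**Lemma A.8.** *Suppose $\gamma\le\mu n^{-\varepsilon/2}$. Then $0\le p_{vw}\le2/3$, and $p$ satisfies the hypotheses of Lemma A.7. With probability $1-o(1)$, the sampled graph $H$ has minimum degree at least $d$ and gap at least $\gamma$, and*

$$\tfrac13N_0\preceq M\preceq2N_0\ \text{ on }W,\qquad\|R\phi_0-f\|_{N_0}=o(\gamma^{-1/2}).\tag{A.9}$$

*Proof.* The matrix $N-N_0$ has two kinds of nonzero entries, both at positions where $N_0$ vanishes. Those between $S_i$ and $S_{i+1}$ equal $-\gamma/\sqrt{|S_i||S_{i+1}|}\in[-1/2,0]$. Those between $S_{\ell-1}$ and $A$ have size $O(\beta\sqrt{\gamma\mu}/m)=o(q)$. Consequently,

$$\|N\mathbf 1\|_\infty\le O(\gamma\sqrt\beta)+o(qm)=o(\mu).$$

Expanding $\Pi=I-\mathbf 1\mathbf 1^\top/m$ now gives $p_{vw}=q-N_{vw}+o(q)$. This is at least the weight of $vw$ in $L_0$, so all degrees are at least $3d/2$. It is at most $2/3$ because $q\le1/30$.

The matrices $L_p$ and $\mu\Pi+\Pi N\Pi$ agree off the diagonal and have zero row sums. They are therefore equal, and $M_p=\Pi N\Pi\succeq2\gamma\Pi$. Lemma A.7 gives every claim except the last.

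For the last claim, direct substitution shows that

$$R_p\phi_0=f-\frac{\mathbf 1^\top f}{\mathbf 1^\top N^{-1}\mathbf 1}\,N^{-1}\mathbf 1 .$$

Here $|\mathbf 1^\top f|\lesssim\sqrt{m/\beta}/\gamma$ and $\mathbf 1^\top N^{-1}\mathbf 1\ge m/(6\gamma)$. The subtracted vector thus has $N$-norm $O((\beta\gamma)^{-1/2})$. By Lemma A.7, we also have $\|(R-R_p)\phi_0\|_N\le2\nu\|R_p^{1/2}\phi_0\|=o(\gamma^{-1/2})$. ∎

**Lemma A.9.** *On the event of Lemma A.5, suppose that $\|y\|_\infty=O(1)$ and that $y$ has average at most $-3$ on $S_0$. Then spectral bisection fails badly.*

*Proof.* The eigenvector $\operatorname{diag}(\chi)x$ has average $1$ on $P_1$, average $-1$ on $P_2$, and average at most $-2$ on $S_0\subset P_1$. So neither cluster precedes the other in sorted order. Its entries are bounded, so $P_1$ contains $\Omega(d)$ negative entries and $\Omega(n)$ positive ones. ∎

### A.6 Inconsistency of spectral bisection

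Increasing $\gamma$ only shrinks the model. We may therefore assume that $\mathsf{snr}=c\sqrt r$ in Theorem 1(b) and that $\mathsf{snr}=cr$ in Theorem 2(b), with $c\le1/2$. In each case the degree hypothesis gives $\min\{\gamma,\gamma^2\}\le\mu n^{-3\varepsilon/2}$. Hence $\gamma\le\mu n^{-\varepsilon/2}$, and Lemma A.8 applies.

#### A.6.1 Oblivious adversaries (Proof of Theorem 1(b))

Let $A=A_1\cup A_2$ with $|A_1|=|A_2|=s\lfloor m/(4s)\rfloor$. The source consists of disjoint half-cliques of size $s$ covering $A_1$, and one half-clique on $A_2$. Take

$$\psi=(\mathbf 1_{A_2}-\mathbf 1_{A_1})/\sqrt{|A|},\qquad\omega=0 .$$

Fix a graph $H$ satisfying Lemma A.8.

The matrix $N_0$ preserves $W$, so (A.9) gives $\frac12\Pi N_0^{-1}\preceq R\preceq3\Pi N_0^{-1}$. For a vertex $v$ in a half-clique of size $t$, this yields

$$\rho_v\asymp\frac1{4\gamma}\Big(\frac1t-\frac1m\Big)+\frac{1-1/t}{4\gamma+t/2}.$$

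Thus $\rho_v\lesssim\kappa d/t$ in general, and $\rho_v\gtrsim\kappa$ on $A_1$. It follows that

$$\langle\phi_i,\rho\rangle\lesssim\kappa\sqrt d\quad(i<\ell),\qquad-\langle\psi,\rho\rangle\gtrsim\kappa\sqrt n .$$

By (A.8), $f_\ell\gtrsim1/\gamma$ and $f_i\le1/\gamma$. By (A.9), $\|R\phi_0-f\|=o(1/\gamma)$. Since $d=o(n)$ and $\|\rho\|\le\kappa\sqrt n$, we conclude that

$$-\langle R\phi_0,\rho\rangle\gtrsim\kappa\sqrt n/\gamma .$$

Apply Lemma A.6 with $h=\phi_0/\sqrt s$. The average of $y$ on $S_0$ is at most $-c_1\delta\sqrt r+o(1)$, where $c_1>0$ depends only on $\varepsilon$. Since $\delta\sqrt r\ge1/(2c)$, a small enough $c$ makes this at most $-3$.

With $c$ fixed, $\delta\sqrt r=O(1)$. Lemma A.6 for the vectors $h_v$, together with (A.6), then gives $\|y\|_\infty=O(1)$. All these events hold with probability $1-O(n^{-2})$, and Lemma A.9 finishes the proof. ∎

#### A.6.2 Adaptive adversaries (Proof of Theorem 2(b))

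**The source.** Set

$$(t,k)=\begin{cases}(\gamma,\ 4)&\text{if }\gamma\le10^{-3},\\ \big(d,\ \lceil2\pi\sqrt{d/\mu}\,\rceil\big)&\text{otherwise.}\end{cases}$$

A *ring* consists of $k$ half-cliques of size $s$, in positions $j\in\mathbb Z_k$. Two of its vertices in consecutive positions form a *link*, which has weight $t/s$. In the second case, $\mathsf{snr}=cr$ implies $d/\mu\lesssim r$. So $ks=o(n)$ in both cases.

The source consists of $\lfloor m/(2ks)\rfloor$ disjoint rings. Let $\psi$ equal $\sqrt{2/|A|}\cos(2\pi j/k)$ in position $j$. Its eigenvalue is $\omega=4t\sin^2(\pi/k)\le\mu$, and $\omega_\ell\asymp t/k^2$ in both cases.

**The candidate edges.** Let $\theta\in(0,1/10)$ be a constant to be chosen. Obtain $p^+$ from $p$ by adding $\theta t/s$ on every link. Sample $H$ from $p$ and $H^+$ from $p^+$, coupled so that $H\subseteq H^+$, and let $F^\star=H^+\setminus H$.

The Laplacian of the links is at most $N_0$. Lemma A.7 for $p$ and for $p^+$, together with (A.9), therefore shows that with probability $1-o(1)$,

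$$L_{F^\star}\preceq4\theta M\preceq8\theta N_0 .\tag{A.10}$$

For $e=vw$, write $\nabla_eg=g_v-g_w$. The number of edges of $F^\star$ between positions $j$ and $j+1$, over all rings, has mean $\theta t|A|/k\ge\theta\sqrt d$. With probability $1-o(1)$, each of these $k$ numbers is at least half its mean. In that case $\sum_{e\in F^\star}|\nabla_e\psi|\gtrsim\theta t\sqrt n/k$, and (A.8) gives

$$\sum_{e\in F^\star}|\nabla_ef|\gtrsim\theta\sqrt{tn/\gamma}.\tag{A.11}$$

Fix $H$ and $F^\star$ satisfying Lemma A.8, (A.10) and (A.11). After step 2, the adversary computes $z=RE\mathbf 1=2R\xi$ and adds

$$F=\{e\in F^\star:\ \nabla_ef\,\nabla_ez<0\}.$$

We will bound from below the quantity

$$\Psi:=-f^\top L_Fz=\sum_{e\in F^\star}\max\{0,-\nabla_ef\,\nabla_ez\}.$$

**The noise across a link.** Let $e=vw$ be a link and $u=R(\mathbf e_v-\mathbf e_w)$. We claim that

$$\|u\|\gtrsim\sqrt{\kappa/t}.\tag{A.12}$$

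Let $\alpha=u_v-u_w=\|u\|_M^2$. For every $g$, Cauchy–Schwarz and (A.9) give

$$(\nabla_eg)^2=(u^\top Mg)^2\le2\alpha\|g\|_{N_0}^2 .$$

If $\gamma>10^{-3}$, take $g=\mathbf e_v$. Then $\|u\|\ge\alpha/\sqrt2\gtrsim1/d\asymp\sqrt{\kappa/t}$.

If $\gamma\le10^{-3}$, let $g$ be the indicator of the half-clique containing $v$. This gives $\alpha\ge1/(12s\gamma)$. Let $u'$ and $u''$ be the averages of $u$ on the half-cliques containing $v$ and $w$. Then

$$\alpha\ge\tfrac13\|u\|_{N_0}^2\ge\tfrac s6\big[(u_v-u')^2+(u_w-u'')^2\big].$$

Hence $u'-u''\ge\alpha-\sqrt{12\alpha/s}\ge\alpha(1-12\sqrt\gamma)\ge\alpha/2$. It follows that $\|u\|^2\ge s\alpha^2/8\gtrsim1/(d\gamma^2)\asymp\kappa/t$. This proves (A.12).

**The size of $\Psi$.** The vector $u$ is supported on $P_1$. So $X=\langle u,\xi\rangle=\nabla_ez/2$ is a sum of independent centered variables, with $\mathbb EX^2=\mu(1-q)\|u\|^2$ and

$$\mathbb EX^4\le3(\mathbb EX^2)^2+\|u\|_\infty^2\,\mathbb EX^2\le4(\mathbb EX^2)^2 .$$

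Hölder's inequality gives $\mathbb E|X|\ge\frac12(\mathbb EX^2)^{1/2}$. The positive and negative parts of $X$ have equal means. By (A.11) and (A.12),

$$\mathbb E\Psi\gtrsim\theta\sqrt{tn/\gamma}\cdot\sqrt{\mu\kappa/t}=\theta\sqrt{\delta n}.$$

Now view $\Psi$ as a convex function of the independent variables $(\xi_v)_{v\in P_1}$. By Cauchy–Schwarz, (A.8) and (A.10), it is $O(1/\gamma)$-Lipschitz. Let $\xi'$ be an independent copy of $\xi$, and let $\partial\Psi$ be a subgradient. The one-sided Efron–Stein inequality [BLM13, Theorem 3.1] and convexity give

$$\operatorname{Var}\Psi\le\mathbb E\sum_v(\partial_v\Psi(\xi))^2(\xi_v-\xi'_v)^2\lesssim\gamma^{-2}\,\mathbb E\max_v(\xi_v-\xi_v')^2\lesssim\frac{\Lambda^2}{\gamma^2}=o(\delta n).$$

Therefore $\Psi\gtrsim\theta\sqrt{\delta n}$ with probability $1-o(1)$.

**Conclusion.** By (A.5), (A.10) and Lemma A.4, we have $Y=R^{1/2}L_FR^{1/2}+O(\nu)$ and $\|Y\|\le5\theta$. Also $\|R^{1/2}\phi_0\|\,\|R^{1/2}E\mathbf 1\|\lesssim\sqrt{\delta n}$. Expanding the inverse in (A.4) gives

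$$\langle\phi_0,y\rangle=-(R\phi_0)^\top E\mathbf 1+(R\phi_0)^\top L_Fz+O\big(\theta^2\sqrt{\delta n}\big).$$

By Lemma A.4, the first term is $O(\Lambda/\gamma)=o(\sqrt{\delta n})$. By (A.9) and (A.10), the second is $-\Psi+o(\sqrt{\delta n})$.

Choose $\theta=\theta(\varepsilon)$ so small that the last term is at most $\Psi/2$ in absolute value. The average of $y$ on $S_0$ is then at most $-c_2\sqrt{\delta r}$ for some $c_2=c_2(\varepsilon)>0$. Since $\delta r\ge1/(2c)$, a small enough $c$ makes this at most $-3$. With $c$ fixed, (A.5) and (A.6) give $\|y\|_\infty\lesssim1+\sqrt{\delta r}=O(1)$. Lemma A.9 finishes the proof. ∎

### A.7 The information-theoretic threshold

By monotonicity in $\gamma$, we may assume that $\mathsf{snr}=(1\pm\zeta)\log r$, with the sign matching the part being proved. Since $d\ge nq\log^2n$, we have $\gamma=o(1)$ and

$$\gamma^2=\frac{2(1\pm\zeta)\mu\log r}{d},\qquad\kappa\gamma=\frac{1+o(1)}d,\qquad\delta=\frac{1+o(1)}{2(1\pm\zeta)\log r}.$$

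#### A.7.1 Proof of Theorem 3(a)

Let $\pi_v=R^{1/2}\mathbf e_v$. These vectors have squared norm at most $\kappa$, and vectors from different clusters are orthogonal. Summing over crossing pairs, write $R^{1/2}ER^{1/2}=Z_1+Z_2$, where

$$Z_1=\sum_{vw}\eta_{vw}(\pi_v\pi_v^\top+\pi_w\pi_w^\top),\qquad Z_2=\sum_{vw}\eta_{vw}(\pi_v\pi_w^\top+\pi_w\pi_v^\top).$$

In both sums the summands have norm at most $\kappa$, and $\mathbb EZ_i^2\preceq\mu\kappa R\preceq\delta I$.

The trace of $\mu\kappa R$ is at most $\mu\kappa^2n\le2\delta r$. Raising its top eigenvalue to $\delta$ gives a matrix $\Sigma$ with $\|\Sigma\|=\delta$ and $\operatorname{tr}\Sigma\le3\delta r$. Since $\kappa=o(\delta)$, Lemma A.1 yields

$$\Pr\big[\lambda_{\max}(Z_1)\ge(1+\zeta)^{-1/4}\big]\le12\,r^{\,1-\sqrt{1+\zeta}+o(1)}=o(1).$$

The linear map $\eta\mapsto Z_2$ has norm at most $\sqrt2/\gamma$ into the Frobenius norm. So in Lemma A.2 we have $v^2\le2q/\gamma^2\lesssim1/r$, along with $B\le\kappa$ and $\sigma^2\le\delta=o(1)$. Hence $\|Z_2\|=o(1)$ with probability $1-o(1)$. Together these bounds show that $M-E\succ0$ on $W$.

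Let $D_{\rm out}$ be the diagonal matrix of crossing degrees, and let $S=L_G-2D_{\rm out}$. Then

$$S=L_H+L_F-\sum_{e\text{ a crossing edge of }G}b_eb_e^\top,\qquad S\chi=0 .$$

On $W$ we have $S\succeq M-E\succ0$, and deleting crossing edges only increases $S$. Every feasible $X$ has range in $\operatorname{span}(\chi)\oplus W$ and satisfies $\langle L_G,X\rangle=\langle S,X\rangle+2\operatorname{tr}D_{\rm out}$. The term $\langle S,X\rangle$ is nonnegative, and it vanishes only for $X=\chi\chi^\top$. ∎

#### A.7.2 Proof of Theorem 3(b)

**A random instance.** Now let $s=d+1$ and $k=\lfloor r/\log^2n\rfloor$. Partition $V$ into $2k$ *blocks* of size $s$ and two *hubs* of size $m'=m-ks=(1-o(1))m$. Form the clusters by assigning $k$ blocks to each hub, uniformly at random. Put

$$\bar t=qsm',\qquad t^\star=\bar t+(1+\zeta/2)\gamma s .$$

The graph $H$ has a clique on every block and every hub. Between blocks of the same cluster, edges appear independently with probability $q$. Between a block and its own hub they appear in the same way, but conditioned on their number being at least $t^\star$.

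**No algorithm succeeds.** Given the assignment, the likelihood of $G$ is a factor independent of the assignment, times the indicator that every block has at least $t^\star$ edges to its assigned hub. The posterior is therefore uniform on the balanced assignments with this property.

Call a block *ambiguous* if it also has at least $t^\star$ edges to the other hub. Blocks are ambiguous independently, with probability $p_\star=\Pr[\operatorname{Bin}(sm',q)\ge t^\star]$. A binomial tail at $x$ standard deviations is asymptotic to the Gaussian tail when the variance $\sigma^2$ diverges and $x=o(\sigma^{1/3})$ [Bol01, Theorem 1.6]. Here $x=O(\sqrt{\log n})$ and $\sigma^2\ge d$, so

$$p_\star=r^{-(1+\zeta/2)^2(1-\zeta)+o(1)}\ge r^{-1+\zeta^2/2}.$$

Thus $kp_\star\to\infty$, and with probability $1-o(1)$ each cluster has at least $kp_\star/2$ ambiguous blocks. Exchanging one ambiguous block from each cluster gives a different, equally likely bisection. Every algorithm therefore succeeds with probability $o(1)$.

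The degrees of $H$ are at least $d$. It remains to show that $\operatorname{gap}(H)\ge\gamma$ with probability $1-o(1)$. Averaging over the admissible instances then gives the theorem.

**The gap.** Work in one cluster, and let $L_{\rm cl}$ be the Laplacian of its cliques. Let $H_0$ contain each pair from different cliques independently with probability $q$. Let $t_i$ be the number of edges of $H_0$ from block $i$ to the hub. The conditioned count stochastically dominates $t_i$, and both edge sets are uniform given their sizes. So we can couple the graphs with $H_0\subseteq H$.

Write $L_{H_0}=\mu\Pi-qL_{\rm cl}+Z$, where $\mathbb EZ=0$. By (A.2), with probability $1-o(1)$,

$$\|Z\|\lesssim\Lambda\lesssim\gamma\sqrt s,\qquad\max_i|t_i-\bar t|\lesssim\Lambda\sqrt s\lesssim\gamma s .$$

Choose $J\subseteq H\setminus H_0$ consisting of $\max\{0,\lceil t^\star-t_i\rceil\}=O(\gamma s)$ edges from each block $i$ to the hub. Its degrees are $o(s)$ in the blocks and $o(m')$ in the hub.

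Let $g\perp\mathbf 1$. Write $g=z+w$, where $z$ is constant on each clique and $w$ sums to zero on each clique. Let $z_i$ and $z_0$ be the values of $z$ on block $i$ and on the hub. Since $z\perp\mathbf 1$, we have

$$a:=\gamma s\sum_i(z_i-z_0)^2=\gamma\|z-z_0\mathbf 1\|^2\ge\gamma\|z\|^2,\qquad b:=w^\top L_{\rm cl}w\ge s\|w\|^2 .$$

The block–hub pairs contribute at least $(t^\star-\bar t)\sum_i(z_i-z_0)^2=(1+\zeta/2)a$ to $z^\top(Z+L_J)z$. The block–block pairs contribute the quadratic form of a centered $k\times k$ random Laplacian at the vector $(z_i-z_0)_i$. By (A.2), with probability $1-o(1)$ that matrix has norm $O(\sqrt{qs^2k\log n}+\log n)=o(\gamma s)$. Its contribution is then $o(a)$.

In $b$, each $w_v^2$ has coefficient equal to the size of the clique containing $v$. The degree bounds on $J$ therefore give $w^\top L_Jw=o(b)$, while $z^\top L_Jz=O(a)$. Hence, uniformly in $g$,

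$$|z^\top L_Jw|=o(\sqrt{ab}),\qquad|z^\top Zw|\lesssim\sqrt{\gamma ab}=o(\sqrt{ab}),\qquad|w^\top Zw|=o(b).$$

Combining these estimates,

$$g^\top(L_H-\mu I)g\ \ge\ (1-q)b+g^\top(Z+L_J)g\ \ge\ \big(1+\tfrac\zeta2-o(1)\big)a+(1-o(1))b\ \ge\ \gamma\|g\|^2 .$$

The same holds in the other cluster, so $\operatorname{gap}(H)\ge\gamma$. ∎
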